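# LoRA Gradient Descent Converges Globally on Convex Losses in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank adaptation (LoRA) trains a weight update as a product $BA$ of two thin matrices. Known rates for general losses certify only a small gradient in the factors, a property that the untrained point $A=0$, $B=0$ already has. We prove a global guarantee. Let $\mathcal L$ be a normalized convex loss on $m\times n$ matrices with Lipschitz gradient and Hessian. Start from $B=0$ and a small Gaussian $A$ of rank $\mathrm{poly}(\log n,1/\varepsilon)$, and run gradient descent or SGD on both factors with a constant learning rate. After polynomially many steps, with high probability, $\mathcal L(BA)\le\mathcal L(W)+\varepsilon(1+\|W\|_*)$ for every matrix $W$ of any rank.

This holds for the unmodified algorithm whenever the effective input dimension exceeds the rank by a factor $\mathrm{poly}(\log n,1/\varepsilon)$. That condition can be dropped if $B$ receives a vanishingly small weight decay. We need no injected noise, restricted isometry or low-rank ground truth. For strongly convex losses we deduce convergence to the exact minimizer at a linear rate.

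## 1 Introduction

LoRA (Hu et al., 2022) adapts a frozen weight matrix $W_0$ by training an update $BA$ of small rank. It initializes $B$ at zero and $A$ at random, and it updates both factors simultaneously. The factorization makes the problem nonconvex even when the original loss is convex.

Mu and Klabjan (2025) proved that the smallest squared factor gradient of this algorithm decays like the reciprocal of the logarithm of the number of steps. They left convex losses, strongly convex losses and stochastic gradients open. Polynomial rates, including stochastic ones, have since been obtained (Wang et al., 2026; Shou and Lei, 2026). All of these rates concern stationarity, so they do not distinguish a solution from a saddle point. This leaves the question:

*How fast does LoRA reach the loss of full fine-tuning?*

Training may pass many saddles, while the only randomness available to gradient descent is its initialization. Early phases of training could erase the direction needed to leave a later saddle. In general, this effect can make gradient descent exponentially slow (Du et al., 2017). We show that LoRA keeps enough of its initial randomness to leave every such saddle quickly, even at a rank polylogarithmic in the dimension.

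Our contributions are the following.

- We prove that LoRA gradient descent and SGD compete, in polynomial time, with every update of bounded nuclear norm (Theorem 3.7). To our knowledge, this is the first such guarantee for general convex losses at a rank below the matrix dimensions that uses no injected noise.
- For strongly convex losses, we prove convergence to the full fine-tuning minimizer at a linear rate, with a rank that does not depend on the final accuracy (Corollary 3.8).

Section 2 discusses earlier work. Section 3 gives the setting, the results and their limitations. All proofs are in Appendix A.

## 2 Related Work

One line of work bounds factor gradients for smooth losses. Wang et al. (2026) improve the complexity bound of Mu and Klabjan (2025) to $O(\varepsilon^{-4})$ and analyze normalized stochastic variants. Shou and Lei (2026) give high-probability rates for plain LoRA SGD. These results do not bound the excess loss.

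A second line studies the landscape. Spurious local minima can be excluded or characterized when the rank is large relative to the sample size (Jang et al., 2024), or under restricted curvature with a low-rank minimizer (R. Zhang, 2022; Kim et al., 2025; B. Zhang et al., 2026). The usual route from such a statement to a running time adds random perturbations to the algorithm (Jin et al., 2017).

The closest work follows unperturbed trajectories. Polynomial rates are known for matrix factorization (Ye and Du, 2021). They are also known for asymmetric matrix sensing when the restricted isometry constant shrinks with the rank and condition number of the target (Soltanolkotabi et al., 2023; Wind, 2023). In these problems the loss is close to $\frac12\|W-W^\star\|_F^2$ on low-rank matrices. Rates beyond that setting are known for wide factorizations (Min et al., 2021; S. Zhang and Peyré, 2026); the initialization condition of the latter paper forces the rank to be at least $\min\{m,n\}$. Li et al. (2021) describe the limit of infinitesimal initialization. Long-time comparisons between finite and infinite width require additional geometric assumptions (Glasgow et al., 2025).

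We borrow several ideas. The conservation of $AA^T-B^TB$ appears in Du et al. (2018). Min et al. (2021) and Xiong et al. (2023) use it to obtain linear rates. Wind (2023) treats discrete algorithms as perturbed flows. Our Step 2 is inspired by the determining modes of Foias and Prodi (1967). The main new ingredient is Lemma 3.5.

## 3 Convergence Analysis

### 3.1 Preliminaries

We write $\|\cdot\|$ for the Euclidean, Frobenius or Hilbert–Schmidt norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|_*$ for the nuclear norm. The frozen weights are absorbed into the loss $\mathcal L:\mathbb R^{m\times n}\to\mathbb R$.

Let $\Gamma\in\mathbb R^{n\times r}$ have independent standard Gaussian entries. Starting from $B_0=0$ and $A_0=\sigma\Gamma^T$, the algorithm is
$$B_{i+1}=B_i-\eta(\hat G_iA_i^T+\lambda B_i),\qquad A_{i+1}=A_i-\eta B_i^T\hat G_i. \tag{1}$$
Given the past, $\hat G_i$ has mean $\nabla\mathcal L(B_iA_i)$ and mean squared error at most $\nu^2$. The original LoRA algorithm is the case $\lambda=0$, and gradient descent is the case $\nu=0$.

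**Assumption 3.1.** The loss is twice differentiable, $0\preceq\nabla^2\mathcal L\preceq I$, and $\mathcal L(0)-\inf\mathcal L\le1/4$. For some $\rho\ge1$, we have $\|\nabla^2\mathcal L(W)-\nabla^2\mathcal L(W')\|_{\rm op}\le\rho\|W-W'\|$ for all $W,W'$.

The constants $1$ and $1/4$ only fix the units. An $L$-smooth loss with initial gap $\Delta_0$ is normalized by passing to $\mathcal L(2\sqrt{\Delta_0/L}\,W)/(4\Delta_0)$. Least squares and multiclass logistic regression on any finite dataset satisfy the assumption after this scaling.

One part of our theorem also uses a lower bound on the total curvature.

**Assumption 3.2 (Effective input dimension $d$).** For all $W$ and all $u\in\mathbb R^m$,
$$\sum_{i=1}^n\nabla^2\mathcal L(W)[ue_i^T,ue_i^T]\ge d\|u\|^2 .$$

For least squares, $d$ is the trace of the input second-moment matrix divided by its largest eigenvalue, and that matrix may be singular. For a $\mu$-strongly convex loss we can take $d=\mu n$.

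Fix $\varepsilon\in(0,1)$ and let $C$ be a sufficiently large absolute constant. Choose $0<\sigma\le(n\rho)^{-C}$, and let $\tau$ be the least even integer that is at least $(8/\varepsilon)\log(1/\sigma)$. We run $N$ steps, where
$$T=\tau^5,\qquad T^{19}\le r\le n,\qquad N\ge T(1+\nu^2)\sigma^{-10},\qquad \eta=T/N. \tag{2}$$
We treat two cases throughout:

- **Case (a):** $\lambda=0$, and Assumption 3.2 holds with $d\ge rT^C$.
- **Case (b):** $\lambda=\sigma^{7/4}$, and only Assumption 3.1 is imposed.

We write $a\lesssim b$ for $a\le T^cb$, and $O_*(b)$ for a quantity of norm at most $(n\rho)^cb$. In both cases $c$ is an absolute constant independent of $C$. Since $1/\varepsilon\le T\le r\le n$, the symbol $O_*$ absorbs powers of all these parameters. Taking $C$ large makes $T$ and $\log(1/\sigma)$ exceed any given constant. It also makes $O_*(\sigma^a)\le\sigma^b$ for the finitely many pairs $a>b$ that we use.

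### 3.2 Results

The proof has four steps. We pass to continuous time, approximate every trajectory by a member of a small deterministic family, show that no direction singled out by that family is lost, and bound the length of every plateau.

**Step 1: Pass to continuous time.** Following Mu and Klabjan (2025), we stack the factors. Put
$$V=\begin{bmatrix}B\\A^T\end{bmatrix},\qquad \mathcal J(V)=\mathcal L(BA),\qquad G(V)=\nabla\mathcal L(BA),\qquad M(V)=-\begin{bmatrix}0&G(V)\\G(V)^T&0\end{bmatrix}.$$
Then $F(V):=-\nabla\mathcal J(V)=M(V)V$. These definitions make sense for any number of columns. Let $S=\operatorname{diag}(-I_m,I_n)$, and let $\iota y=(0,y)\in\mathbb R^{m+n}$ for $y\in\mathbb R^n$. We have $MS+SM=0$.

A *path* is an absolutely continuous curve $V(t)$, $0\le t\le T$, with $V(0)=\sigma\iota\Gamma$ and
$$\Big\|V'-F(V)+\lambda\begin{bmatrix}B\\0\end{bmatrix}\Big\|\le\sigma^3\quad\text{almost everywhere.}$$
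We consider paths only on the event $\|\Gamma\|_{\rm op}\le4\sqrt n$.

**Lemma 3.3.** *Every path satisfies, for all $t$,*
$$\|V\|\le2\sqrt T,\qquad\|G(V)\|\le1,\qquad \int_0^T(\|F(V)\|^2+\|V'\|^2)\le1,\qquad \mathcal J(V(T))\le\mathcal J(V(t))+\sigma^2.$$
*It also satisfies $V'=F(V)+O_*(\sigma^{7/4})$ and*
$$V(t)^TSV(t)=\sigma^2\Gamma^T\Gamma+2\lambda\int_0^tB^TB+O_*(\sigma^3). \tag{3}$$
*Given $\Gamma$, with probability at least $1-\sigma$ there is a path with $\|V_N-V(T)\|\le\sigma^4$.*

*Proof.* See Appendix A.2.

**Step 2: Compress the trajectories.** By convexity, nearby trajectories can separate quickly only along the few large singular directions of the gradient. It therefore suffices to record small corrections in those directions.

Put $h=T^{-4}$, $q=8T^4$ and $k=8T^9$. The grid times are $t_j=jh$ for $1\le j\le T^5$. For $Y\in\mathbb R^{(m+n)\times k}$, let $U(Y)$ be spanned by the eigenvectors of $M(Y)$ whose eigenvalues exceed $T^{-2}$ in absolute value. Its dimension is at most $q$ when $\|G(Y)\|\le2$. Fix an orthonormal basis for each such subspace.

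A *reference* is a right-continuous curve $Y:[0,T]\to\mathbb R^{(m+n)\times k}$ with three properties:

1. $Y(0)=0$, and $Y'=F(Y)$ between grid times.
2. The jump at $t_j$ has columns in $U_j=U(Y(t_j^-))$, with coordinates in $\sigma^2\mathbb Z\cap[-\sqrt\sigma,\sqrt\sigma]$.
3. At all times, $\|Y\|\le3\sqrt T$, $\|G(Y)\|\le2$ and $\|Y^TSY\|\le\sigma^{3/4}$.

A reference is specified by at most $qkT^5=k^2$ coordinates. Hence there are at most $\sigma^{-3k^2}$ references, and this family does not depend on $\Gamma$.

Write $B_Y,A_Y$ for the factors of a reference, and put $M_t=M(Y(t))$. The derivative of $F$ at $Y(t)$ is $D\mapsto M_tD-\mathcal H_tD$, where the self-adjoint operator $\mathcal H_t$ is given by
$$\langle D,\mathcal H_tD\rangle=\nabla^2\mathcal L(B_YA_Y)[Z,Z],\qquad Z=B_DA_Y+B_YA_D.$$
Thus $0\preceq\mathcal H_t\preceq9T\,I$.

Let $\Pi_j$ be the orthogonal projection onto $U_j^\perp$. Let $\mathcal T(t,s)$ and $\Psi(t,s)$ be the solution operators of $D'=(M_t-\mathcal H_t)D$ and $x'=M_tx$, with $\Pi_j$ applied at each grid time in $(s,t]$. Finally, define
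$$\Psi_t=\Psi(t,0)\iota,\qquad \mathcal K_t(X)=\Psi_tX-\mathcal T(t,0)(\iota X)\quad(X\in\mathbb R^{n\times k}).$$

**Lemma 3.4.** *For every path there are a reference $Y$ and a matrix $O\in\mathbb R^{k\times r}$ with $OO^T=I$ such that, for all $t$,*
$$V(t)=Y(t)O+\sigma\Psi_t\Gamma-\sigma\mathcal K_t(\Gamma O^T)O+O_*(\sigma^{7/4}). \tag{4}$$
*In particular, $V(t)=Y(t)O+O_*(\sigma)$.*

*Proof.* See Appendix A.3.

**Step 3: Show that no direction is lost.** The matrix $O$ has too many degrees of freedom for a union bound. The next lemma nevertheless holds for all $O$ at once. Its proof combines (3) with a dimension count.

**Lemma 3.5.** *Fix a reference $Y$, a time $t_0$, a unit vector $v\in\mathbb R^n$, and a vector $p$ with $\|p-\iota v\|\le1/10$. Outside an event of probability at most $e^{-r/8}$, the following holds. For every path satisfying (4) with this reference, there is a unit vector $z\in\mathbb R^r$ such that $x=V(t_0)z$ obeys*
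$$|p^Tx|\ge\sigma^{1/3}(\|x\|+\sigma). \tag{5}$$

*Proof.* See Appendix A.4.

**Step 4: Bound the plateaus.** If the full gradient stayed large and nearly constant, the vector from Lemma 3.5 would grow exponentially either forward or backward in time. The bound on $\|V\|$ rules this out.

**Lemma 3.6.** *With probability at least $1-e^{-r/10}$, we have $\|\Gamma\|_{\rm op}\le4\sqrt n$, and the following holds for every path and every integer $t_0\in[\tau,T-\tau]$. If*
$$\|G(V(t))-G(V(t_0))\|_{\rm op}\le\frac1{100\tau}\quad\text{whenever }|t-t_0|\le\tau,$$
*then $\|G(V(t_0))\|_{\rm op}\le\varepsilon/4$.*

*Proof.* See Appendix A.5.

The energy bound in Lemma 3.3 forces such a plateau to occur. This gives our main result.

**Theorem 3.7.** *Suppose Assumption 3.1 holds and the parameters satisfy (2). In either case (a) or case (b), with probability at least $1-e^{-r/10}-\sigma$, the last iterate of (1) satisfies*
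$$\mathcal L(B_NA_N)\le\mathcal L(W)+\varepsilon\,(1+\|W\|_*)\qquad\text{for all }W\in\mathbb R^{m\times n}. \tag{6}$$

*Proof.* See Appendix A.6.

With $\sigma=(n\rho)^{-C}$, the required rank and the training time $\eta N$ are polynomial in $\varepsilon^{-1}\log(n\rho)$. The number of steps is $(1+\nu^2)\,\mathrm{poly}(n\rho)$. For an unnormalized loss, the error term in (6) becomes $\varepsilon(4\Delta_0+2\sqrt{L\Delta_0}\,\|W\|_*)$.

**Extension to strongly convex losses.** Under strong convexity, one fixed value of $\varepsilon$ suffices for exact convergence.

**Corollary 3.8.** *Suppose in addition that $\mathcal L$ is $\mu$-strongly convex, and that its minimizer $W^\star\neq0$ has smallest nonzero singular value $s_\star$. Run gradient descent ($\nu=0$) in case (a), with $d=\mu n$ and*
$$\varepsilon=\frac{\mu^3s_\star^2}{128(1+\|W^\star\|_*)}.$$
*With probability at least $1-2e^{-r/10}-\sigma$,*
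$$\mathcal L(B_iA_i)-\mathcal L(W^\star)\le\big(1-\eta\mu\sigma^2/64\big)^{i-N}\qquad\text{for all }i\ge N.$$

*Proof.* See Appendix A.7.

### 3.3 Discussion

The theorem requires $A$ to learn. For $\mathcal L(W)=\frac12\|W-W^\star\|^2$, freezing a random $A$ removes at best a fraction $r/n$ of the initial loss in expectation.

A polynomial dependence of the rank on $1/\varepsilon$ is necessary. In the same example, give $W^\star$ exactly $2r$ nonzero singular values, each equal to $1/(2\sqrt r)$. Every rank-$r$ matrix then has loss at least $1/8$, while $\|W^\star\|_*=\sqrt r$. So (6) forces $r=\Omega(\varepsilon^{-2})$.

Our exponents are far from this lower bound. The rank in (2) is of order $(\varepsilon^{-1}\log(n\rho))^{95}$, so the theorem is a complexity statement and does not prescribe practical hyperparameters. We also use an inverse-polynomial initialization scale and learning rate. Relative to Mu and Klabjan (2025), we add convexity and a Lipschitz Hessian, and for $\lambda=0$ we add Assumption 3.2.

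## 4 Conclusion

On smooth convex losses, LoRA reaches the loss of full fine-tuning up to a nuclear-norm error term, in polynomial time and at a rank polylogarithmic in the dimension. The random initialization alone supplies what is needed to pass the saddles along the way.

It remains open to find the optimal exponents, to allow large learning rates, and to remove Assumption 3.2 when there is no weight decay.

## References

- Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1.
- Du, S., Hu, W. and Lee, J. (2018). Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. arXiv:1806.00900.
- Du, S., Jin, C., Lee, J., Jordan, M., Póczos, B. and Singh, A. (2017). Gradient descent can take exponential time to escape saddle points. *NeurIPS*.
- Foias, C. and Prodi, G. (1967). Sur le comportement global des solutions non-stationnaires des équations de Navier–Stokes en dimension 2. *Rend. Sem. Mat. Univ. Padova* 39.
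- Glasgow, M., Wu, D. and Bruna, J. (2025). Propagation of chaos in one-hidden-layer neural networks beyond logarithmic time. arXiv:2504.13110.
- Hu, E. et al. (2022). LoRA: Low-rank adaptation of large language models. *ICLR*.
- Jang, U., Lee, J. and Ryu, E. (2024). LoRA training in the NTK regime has no spurious local minima. *ICML*.
- Jin, C., Ge, R., Netrapalli, P., Kakade, S. and Jordan, M. (2017). How to escape saddle points efficiently. *ICML*.
- Kim, J., Kim, J. and Ryu, E. (2025). LoRA training provably converges to a low-rank global minimum or it fails loudly. arXiv:2502.09376.
- Li, Z., Luo, Y. and Lyu, K. (2021). Towards resolving the implicit bias of gradient descent for matrix factorization: Greedy low-rank learning. *ICLR*.
- Min, H., Tarmoun, S., Vidal, R. and Mallada, E. (2021). Convergence and implicit bias of gradient flow on overparametrized linear networks. arXiv:2105.06351.
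- Mu, S. and Klabjan, D. (2025). On the convergence rate of LoRA gradient descent. arXiv:2512.18248.
- Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.
- Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18.
- Shou, C. and Lei, Y. (2026). High-probability generalization analysis of LoRA training by SGD. arXiv:2612.06649.
- Soltanolkotabi, M., Stöger, D. and Xie, C. (2023). Implicit balancing and regularization: Generalization and convergence guarantees for overparameterized asymmetric matrix sensing. arXiv:2303.14244.
- Wang, R., Liu, C. and Lui, J. (2026). On the convergence of stochastic low-rank adaptation. arXiv:2607.21975.
- Wind, J. (2023). Implicit regularization makes overparameterized asymmetric matrix sensing robust to perturbations. arXiv:2309.01796.
- Xiong, N., Ding, L. and Du, S. (2023). How over-parameterization slows down gradient descent in matrix sensing. arXiv:2310.01769.
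- Ye, T. and Du, S. (2021). Global convergence of gradient descent for asymmetric low-rank matrix factorization. arXiv:2106.14289.
- Zhang, B., Fang, C., Ma, X., Teng, J. and Ma, Z. (2026). A fine-grained analysis of the LoRA fine-tuning landscape with implications for data selection. arXiv:2610.06542.
- Zhang, R. (2022). Improved global guarantees for the nonconvex Burer–Monteiro factorization via rank overparameterization. arXiv:2207.01789.
- Zhang, S. and Peyré, G. (2026). Global exponential convergence of two-layer linear network training. arXiv:2610.09356.

## A Proofs

### A.1 Helper Lemmas

**Lemma A.1.**

1. *A convex, $1$-smooth function $\mathcal L$ satisfies $\frac12\|\nabla\mathcal L(W)\|^2\le\mathcal L(W)-\inf\mathcal L$ and*
$$\tfrac12\|\nabla\mathcal L(W')-\nabla\mathcal L(W)\|^2\le\mathcal L(W')-\mathcal L(W)-\langle\nabla\mathcal L(W),W'-W\rangle.$$
2. *For an $a\times b$ standard Gaussian matrix with $a\ge b$, each of the bounds $s_{\max}\le\sqrt a+\sqrt b+t$ and $s_{\min}\ge\sqrt a-\sqrt b-t$ fails with probability at most $e^{-t^2/2}$.*
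3. *For a fixed $Z\in\mathbb R^{n\times n}$, with probability at least $1-e^{-r}$,*
$$\|\Gamma^TZ\Gamma-(\operatorname{tr}Z)I\|_{\rm op}=O\big(\sqrt r\,\|Z\|+r\|Z\|_{\rm op}\big).$$

*Proof.* Parts 1 and 2 are in Nesterov (2004) and Davidson and Szarek (2001). For part 3, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that a standard Gaussian vector $g$ satisfies $|g^THg-\operatorname{tr}H|=O(\sqrt t\|H\|+t\|H\|_{\rm op})$ with probability at least $1-2e^{-t}$. Apply it to $g=\operatorname{vec}\Gamma$ and $H=(z_1z_2^T)\otimes Z$ with $t=7r$. Then take a union bound over $z_1,z_2$ in a $1/4$-net of the unit sphere of size at most $9^r$. ∎

Let $\mathcal T^\circ(t,s)$ be the solution operator of $D'=-\mathcal H_tD$, with no projections. It is a contraction.

**Lemma A.2.** *For every reference and all $s\le t$:*

1. *$\|\mathcal T(t,s)\|_{\rm op}\le2$ and $\|\Psi(t,s)\|_{\rm op}\le2$.*
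2. *$\|\mathcal T(t,s)-\mathcal T^\circ(t,s)\|\lesssim1$ and $\|\Psi(t,s)-I\|\lesssim1$, in Hilbert–Schmidt norm.*
3. *There is a subspace $\mathcal Y\subseteq\mathbb R^n$ of dimension at most $k$ such that every $y\perp\mathcal Y$ satisfies $\Psi_t^TS\Psi_ty=y$ and $\|\Psi_ty-\iota y\|\le\|y\|/10$.*

*Proof.* Between grid times, $\|\frac d{dt}G(Y)\|\le\|Y\|\|F(Y)\|=O(T)$. The jumps of $G(Y)$ are $O_*(\sqrt\sigma)$. Hence $\|M_t\Pi_j\|_{\rm op}=O(T^{-2})$ on $[t_j,t_{j+1})$.

Within this interval, the solution operator starting at $t_j$ equals $I-\int\mathcal H_t+\int M_t$, up to an error $O(T^2h^2)$ in operator norm. Since $\|I-\int\mathcal H_t\|_{\rm op}\le1$, its composition with $\Pi_j$ has norm at most $1+O(hT^{-2})$. There are at most $T/h$ such factors, and an initial incomplete interval contributes $e^{O(Th)}$. This proves part 1 for $\mathcal T$. The argument for $\Psi$ is the same with $\mathcal H_t=0$.

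For part 2, Duhamel's formula gives
$$\mathcal T(t,s)-\mathcal T^\circ(t,s)=\int_s^t\mathcal T(t,u)M_u\mathcal T^\circ(u,s)\,du+\sum_{s<t_j\le t}\mathcal T(t,t_j)(\Pi_j-I)\mathcal T^\circ(t_j,s).$$
As operators on matrices with $k$ columns, $M_u$ and $\Pi_j-I$ have Hilbert–Schmidt norm at most $\sqrt{qk}$. The bound follows, and $\Psi$ is handled in the same way.

For part 3, take $\mathcal Y=\sum_j\Psi_{t_j^-}^TU_j$. If $y\perp\mathcal Y$, every projection leaves $\Psi_ty$ unchanged. This vector moves by $O(h)\|y\|$ on $[0,h]$ and by $O(hT^{-2})\|y\|$ on each later interval. Its total displacement is therefore $O(1/T)\|y\|$.

For any $y'$, the product $\langle\Psi_ty',S\Psi_ty\rangle$ is constant between grid times because $MS+SM=0$. The same identity shows that $\Pi_j$ commutes with $S$, so the product is also unchanged at grid times. It therefore equals $\langle y',y\rangle$. ∎

### A.2 Proof of Lemma 3.3

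Put $\zeta=V'-F(V)$. As long as $\|V\|\le3\sqrt T$, we have $\zeta=O_*(\sigma^{7/4})$ and
$$\frac d{dt}\mathcal J(V)=-\tfrac12\big(\|F(V)\|^2+\|V'\|^2-\|\zeta\|^2\big).$$
Integration gives the energy bound and shows that $\mathcal J$ increases by at most $\sigma^2$ over any interval. Cauchy–Schwarz gives $\|V(t)\|\le\|V(0)\|+\sqrt T\le2\sqrt T$, so these estimates hold on all of $[0,T]$. Lemma A.1(1) gives $\|G(V)\|\le1$. Differentiating $V^TSV$ and using $MS+SM=0$ gives (3).

Stop the iteration at the first index with $\|V_i\|>3\sqrt T$, or at $N$ if there is none. The accumulated noise is a martingale with second moment at most $9TN\eta^2\nu^2\le9T^2\sigma^{10}$. By Doob's inequality, its norm stays below $\sigma^4$ with probability at least $1-\sigma$.

On that event, let $V(t)$ be the piecewise linear curve whose value at $i\eta$ is $V_i$ minus the accumulated noise. After the stopping time, continue it by the exact differential equation. The vector field has size and Lipschitz constant $O_*(1)$ on the ball of radius $4\sqrt T$, so this curve is a path. The stopped iterate thus has norm at most $2\sqrt T+\sigma^4$. Hence the stopping index is $N$, and $\|V_N-V(T)\|\le\sigma^4$. ∎

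### A.3 Proof of Lemma 3.4

We construct $Y$ and the rows of $O$ together. Before time $t_j$, only the first $(j-1)q$ columns of $Y$ can be nonzero, and only the first $(j-1)q$ rows of $O$ have been chosen. The flow preserves zero columns, so $E(t)=V(t)-Y(t)O$ does not depend on how the remaining rows are completed. We continue the construction as long as $\|E\|\le\sigma^{9/10}$. This inequality implies the bounds on $\|Y\|$ and $\|G(Y)\|$ used in Lemma A.2.

The matrix $(I-\Pi_j)E(t_j^-)$ has rank at most $q$. Choose the next $q$ orthonormal rows of $O$ so that the first $jq$ rows span a space containing its row space. Define the jump of $Y$ by rounding the coordinates of $(I-\Pi_j)E(t_j^-)O^T$ to multiples of $\sigma^2$. This jump is allowed, it is supported on the first $jq$ columns, and
$$E(t_j)=\Pi_jE(t_j^-)+O_*(\sigma^2).$$

Between grid times we use $F(YO)=F(Y)O$. The derivative of $F$ is $O_*(1)$-Lipschitz on the relevant ball, so
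$$E'=M_tE-\mathcal H_t(EO^T)O+O_*(\sigma^{7/4}).$$
Thus $EO^T$ is propagated by $\mathcal T$, and $E(I-O^TO)$ is propagated by $\Psi$. Lemma A.2(1) yields
$$E(t)=\sigma\,\mathcal T(t,0)(\iota\Gamma O^T)O+\sigma\Psi_t\Gamma(I-O^TO)+O_*(\sigma^{7/4}).$$
This is (4). It gives $E=O_*(\sigma)$, so the construction reaches time $T$. Finally, (3) gives $Y^TSY=O_*(\sigma)$, so $Y$ is a reference. ∎

### A.4 Proof of Lemma 3.5

**Reduction to an eigenvalue count.** Write $\Psi=\Psi_{t_0}$, $V=V(t_0)$ and $\delta=\sqrt\sigma$. Define the deterministic subspace
$$\mathcal U=\mathcal Y+\operatorname{col}\big(\Psi^TSY(t_0)\big)+\operatorname{span}\{v,\Psi^Tp\}\subseteq\mathbb R^n,$$
and let $\kappa=\dim\mathcal U\le2k+2$. Let $P$ project onto $\mathcal U^\perp$, and put $\pi=P\Psi^TS$. Then $\pi Y(t_0)=0$, and $\pi\Psi=P$ by Lemma A.2(3).

Let $\Gamma_1\in\mathbb R^{\kappa\times r}$ hold the coordinates of $(I-P)\Gamma$ in an orthonormal basis of $\mathcal U$, and let $\Gamma_2=P\Gamma$. These two Gaussian matrices are independent. Put
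$$\mathcal K=\pi\mathcal K_{t_0},\qquad \Delta=\mathcal K(\Gamma O^T),\qquad\tilde V=V-\Psi\pi V.$$
We have $\pi\tilde V=0$ and $\tilde V^TS\tilde V=V^TSV-(\pi V)^T\pi V$. By (4), $\pi V=\sigma(\Gamma_2-\Delta O)+O_*(\sigma^{7/4})$. Combining this with (3) gives
$$\sigma^{-2}\tilde V^TS\tilde V=Q+2\lambda\sigma^{-2}\int_0^{t_0}B^TB+O_*(\sigma^{3/4}), \tag{7}$$
where
$$Q=\Gamma_1^T\Gamma_1+\Gamma_2^T\Delta O+O^T\Delta^T\Gamma_2-O^T\Delta^T\Delta O.$$

We claim that, outside an event of probability at most $e^{-r/8}$, the matrix in (7) has $\kappa$ eigenvalues that are at least $\delta/2$.

Assume the claim. In the span of the corresponding eigenvectors, choose a unit vector $z$ such that $\tilde x=\tilde Vz$ has $\iota^T\tilde x$ orthogonal to $\mathcal U\cap v^\perp$. This is possible because it imposes only $\kappa-1$ constraints. Since $\tilde x^TS\tilde x\ge\sigma^2\delta/2$,
$$\|\tilde x\|\ge\sigma^{5/4}/2,\qquad\|\iota^T\tilde x\|^2\ge\|\tilde x\|^2/2.$$
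From $\pi\tilde x=0$ and Lemma A.2(3), we get $\|P\iota^T\tilde x\|\le\|\tilde x\|/10$. Hence $|v^T\iota^T\tilde x|\ge0.7\|\tilde x\|$, and so $|p^T\tilde x|\ge0.6\|\tilde x\|$.

Let $x=Vz$. Since $\Psi^Tp\in\mathcal U$, we have $p^Tx=p^T\tilde x$. Moreover,
$$\|x\|+\sigma\le\|\tilde x\|+O_*(\sigma)=O_*(\sigma^{-1/4})\|\tilde x\|.$$
This proves (5). It remains to prove the claim.

**A factorization of $\mathcal K$.** All integrals below are over $[0,t_0]$ unless stated otherwise. For $w\in\mathbb R^k$, define $L_w(s)x=\mathcal H_s^{1/2}(xw^T)$. Then $\|L_w(s)\|_{\rm op}\le\|Y(s)w\|$. Define three operators from $\mathbb R^n$ to $L^2([0,t_0];\mathbb R^{(m+n)\times k})$ by
$$\alpha_w(s)=L_w(s)\big(\pi\Psi(t_0,s)\big)^T,\qquad\beta_w(s)=L_w(s)\Psi_s,\qquad\alpha^\circ_w(s)=L_w(s)\iota.$$
On this $L^2$ space, put
$$(\mathcal R\phi)(s)=\phi(s)-\int_0^s\mathcal H_s^{1/2}\mathcal T(s,u)\mathcal H_u^{1/2}\phi(u)\,du.$$
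Define $\mathcal R^\circ$ in the same way from $\mathcal T^\circ$, and let $\mathcal K^\circ=I-\iota^T\mathcal T^\circ(t_0,0)\iota$. The two Duhamel identities
$$\Psi(t,0)-\mathcal T(t,0)=\int_0^t\Psi(t,s)\mathcal H_s\mathcal T(s,0)\,ds=\int_0^t\mathcal T(t,s)\mathcal H_s\Psi(s,0)\,ds,$$
and their analogues for $\mathcal T^\circ$, give
$$\mathcal K(yw'^T)w=\alpha_w^*\mathcal R\beta_{w'}y,\qquad\mathcal K^\circ(yw'^T)w=(\alpha_w^\circ)^*\mathcal R^\circ\alpha^\circ_{w'}y. \tag{8}$$

By Lemma A.2, the quantities $\|\mathcal R\|_{\rm op}$, $\|\mathcal R^\circ\|_{\rm op}$, $\|\mathcal R-\mathcal R^\circ\|$, $\|\pi\Psi(t_0,s)-\iota^T\|$ and $\|\Psi_s-\iota\|$ are all $\lesssim1$. Also $\|I-P\|=\sqrt\kappa\lesssim1$. Therefore each $\chi\in\{\alpha_w,\beta_w,\beta_wP,\alpha_w^\circ\}$ satisfies
$$\|\chi\|_{\rm op}+\|\chi-\alpha^\circ_w\|\lesssim\Big(\int\|Yw\|^2\Big)^{1/2}. \tag{9}$$
The bound on $Y^TSY$ also gives
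$$\|Yw\|^2\le2\|B_Yw\|^2+\sigma^{3/4}\|w\|^2. \tag{10}$$

**The claim in case (b).** For a unit vector $z$, put $b=(\int\|B_YOz\|^2)^{1/2}$. By (8)–(10), $\|\Delta Oz\|=O_*(b+\sigma^{3/8})$. We also have $\Delta=O_*(1)$ and $\int\|Bz\|^2=b^2+O_*(\sigma)$. The quadratic form (7), evaluated at $z$, is therefore at least
$$\|\Gamma_1z\|^2+2\sigma^{-1/4}b^2-O_*(b+\sigma^{3/8})\ge\|\Gamma_1z\|^2-O_*(\sigma^{1/4}).$$
By Lemma A.1(2), all $\kappa$ singular values of $\Gamma_1$ are at least $1$ with probability at least $1-e^{-r/8}$. This proves the claim in case (b).

The rest of the proof treats case (a), where the curvature of the loss takes over the role of weight decay.

**Dissipation.** Define symmetric $k\times k$ matrices $\Xi,\Theta_1,\Theta_2$ by
$$w^T\Xi w=\|\alpha_w^\circ\|^2+d\int\|Yw\|^2,$$
$$w^T\Theta_1w=\sum_{i=1}^n\langle e_iw^T,\mathcal K^\circ(e_iw^T)\rangle,\qquad w^T\Theta_2w=\sum_{i=1}^n\|(\mathcal K^\circ)^*(e_iw^T)\|^2.$$
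Assumption 3.2 gives $\|\alpha^\circ_w\|^2\ge d\int\|B_Yw\|^2$, and Assumption 3.1 forces $d\le n$. By (10),
$$w^T\Xi w\le3\|\alpha_w^\circ\|^2+O_*(\sigma^{3/4})\|w\|^2.$$

Put $Z_i(s)=\mathcal T^\circ(t_0,s)^*(\iota e_iw^T)$ and $D_i=\int\langle Z_i,\mathcal H_sZ_i\rangle$. Since $Z_i'=\mathcal H_sZ_i$,
$$\|Z_i(t_0)\|^2-\|Z_i(0)\|^2=2D_i,\qquad\|Z_i(s)-Z_i(t_0)\|^2\le9T^2D_i.$$
It follows that $\|\alpha^\circ_we_i\|^2=\int\langle Z_i(t_0),\mathcal H_sZ_i(t_0)\rangle\le164T^4D_i$. Hence
$$w^T(2\Theta_1-\Theta_2)w=\sum_i\big(\|Z_i(t_0)\|^2-\|\iota^TZ_i(0)\|^2\big)\ge2\sum_iD_i\ge\frac{\|\alpha_w^\circ\|^2}{82T^4}.$$
As $T$ is large, we conclude that
$$2\Theta_1-\Theta_2\succeq3T^{-5}\Xi-O_*(\sigma^{3/4})I. \tag{11}$$

**Concentration.** Let $w_1,\dots,w_k$ be an orthonormal eigenbasis of $\Xi$, with eigenvalues $\xi_a$. Let $K_{ab}$ and $K^\circ_{ab}$ be the $n\times n$ matrices in (8) for $(w,w')=(w_a,w_b)$. For $w=w_a$, the right side of (9) is $\lesssim\min\{1,\sqrt{\xi_a/d}\}$. Each operator $\chi$ in (9) then also satisfies $\|\chi\|\lesssim\sqrt{\xi_a}$.

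Replacing the three factors in (8) one at a time gives
$$\|K_{aa'}\|_{\rm op}+\|K_{aa'}-K^\circ_{aa'}\|\lesssim\sqrt{\xi_a/d},\qquad\|K_{aa'}\|+\|K^\circ_{aa'}\|\lesssim\sqrt{\xi_a}.$$
Let $(Z,Z^\circ)$ be either $(K_{ab}P,K^\circ_{ab})$ or $\big(K_{aa'}^TK_{bb'},(K^\circ_{aa'})^TK^\circ_{bb'}\big)$, and put $\omega=\sqrt{\xi_a\xi_b}$. Then
$$\|Z\|_{\rm op}\lesssim\omega/d,\qquad\|Z\|\lesssim\omega/\sqrt d,\qquad|\operatorname{tr}Z-\operatorname{tr}Z^\circ|\lesssim\omega/\sqrt d.$$
For the trace estimate, we again replace one factor at a time. In each resulting term we bound the difference and one outer factor in Hilbert–Schmidt norm, and any remaining factor in operator norm.

By Lemma A.1(3), with probability at least $1-2k^4e^{-r}$ all these pairs satisfy
$$\|\Gamma^TZ\Gamma-(\operatorname{tr}Z^\circ)I\|_{\rm op}\lesssim\omega\sqrt{r/d}\le\omega T^{-C/2}. \tag{12}$$

Put $o_a=O^Tw_a$; these vectors are orthonormal. For $X\in\mathbb R^{k\times r}$, put $x_a=X^Tw_a$. Using $PK_{ab}=K_{ab}$, we have
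$$w_a^T\Delta^T\Delta w_b=\sum_{a',b'}o_{a'}^T\Gamma^TK_{aa'}^TK_{bb'}\Gamma o_{b'},\qquad\langle\mathcal K(\Gamma_2X^T),\Gamma_2X^T\rangle=\sum_{a,b}x_a^T\Gamma^TK_{ab}P\Gamma x_b.$$
Under (12), the main terms are $w_a^T\Theta_2w_b$ and $\operatorname{tr}(X^T\Theta_1X)$, respectively. By Cauchy–Schwarz, the errors are dominated by $T^{-5}\Xi$ as quadratic forms when $C$ is large.

Set $\Theta=\Theta_2+T^{-5}\Xi$. With (11), we obtain, simultaneously for all $O$ and $X$,
$$\Delta^T\Delta\preceq\Theta, \tag{13}$$
$$2\langle\mathcal K(\Gamma_2X^T),\Gamma_2X^T\rangle\ge\operatorname{tr}(X^T\Theta X)-O_*(\sigma^{3/4})\|X\|^2. \tag{14}$$
Property (14) depends only on $\Gamma_2$.

**Counting dimensions.** Define
$$R=\begin{bmatrix}\Gamma_1\\O\\\Delta^T\Gamma_2\end{bmatrix},\qquad\Lambda=\begin{bmatrix}I&0&0\\0&-\Theta&I\\0&I&0\end{bmatrix}.$$
The matrix $R$ has $k'=\kappa+2k\le5k$ rows, and both matrices are $O_*(1)$. By (13), $Q\succeq R^T\Lambda R$.

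Fix $\Gamma_2$ satisfying (14). Call $(\Gamma_1,O)$ *bad* if $\|\Gamma\|_{\rm op}\le4\sqrt n$ and $R^T\Lambda R$ has fewer than $\kappa$ eigenvalues above $\delta$. It suffices to show that $\Gamma_1$ is unlikely to belong to a bad pair.

For a bad pair, write $R=(RR^T)^{1/2}\Omega$ with $\Omega\Omega^T=I$. Round the entries of $(RR^T)^{1/2}$ to multiples of $\sigma$, and call the result $\Sigma$. There are at most $\sigma^{-50k^2}$ possible results. Fix one, with row blocks $\Sigma_1,\Sigma_2,\Sigma_3$, and consider only the bad pairs that produce it. They satisfy $R=\Sigma\Omega+O_*(\sigma)$. Also, $\Sigma^T\Lambda\Sigma$ has at most $\kappa-1$ eigenvalues above $2\delta$.

Define a linear map on $\mathbb R^{k'\times r}$ by
$$\mathcal A(H)=\Sigma_3H-\mathcal K(\Gamma_2H^T\Sigma_2^T)^T\Gamma_2.$$
For a bad pair,
$$\mathcal A(\Omega)=\mathcal K\big((I-P)\Gamma O^T\big)^T\Gamma_2+O_*(\sigma).$$
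The matrix $(I-P)\Gamma O^T$ has coordinates $\Gamma_1O^T=\Sigma_1\Sigma_2^T+O_*(\sigma)$. Hence any two bad pairs satisfy
$$\mathcal A(\Omega-\Omega')=O_*(\sigma). \tag{15}$$
Applying (14) to $X=\Sigma_2H$ shows that every $H$ satisfies
$$\|\Sigma_1H\|^2\le\operatorname{tr}(H^T\Sigma^T\Lambda\Sigma H)+O_*\big(\|\mathcal A(H)\|\|H\|+\sigma^{3/4}\|H\|^2\big). \tag{16}$$

Let $\mathcal V$ be the spectral subspace of $\mathcal A^*\mathcal A$ for the interval $[0,\delta^2]$. Let $\mathcal V_0$ consist of those $H\in\mathcal V$ whose columns are orthogonal to the eigenvectors of $\Sigma^T\Lambda\Sigma$ with eigenvalue above $2\delta$. The orthogonal complement $\mathcal V_1$ of $\mathcal V_0$ in $\mathcal V$ has dimension at most $(\kappa-1)r$. By (16),
$$\|\Sigma_1H\|=O_*(\sqrt\delta)\|H\|\qquad(H\in\mathcal V_0).$$

By (15), the difference $\Omega-\Omega'$ lies within $O_*(\sigma/\delta)$ of $\mathcal V$, and its norm is at most $2\sqrt{k'}$. Therefore
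$$\Gamma_1-\Gamma_1'=\Sigma_1(\Omega-\Omega')+O_*(\sigma)$$
lies within $O_*(\sigma^{1/4})$ of the subspace $\Sigma_1\mathcal V_1$. This subspace has codimension at least $r$ in $\mathbb R^{\kappa\times r}$.

Thus, for bad pairs, $r$ independent standard Gaussian coordinates of $\Gamma_1$ are confined to fixed intervals of length $O_*(\sigma^{1/4})$. This has probability at most $\sigma^{r/5}$. Summing over $\Sigma$ gives at most $\sigma^{r/5-50k^2}\le e^{-r}$, since $k^2=64T^{18}$ and $r\ge T^{19}$. The total failure probability is at most $(2k^4+1)e^{-r}\le e^{-r/8}$. This proves the claim. ∎

### A.5 Proof of Lemma 3.6

For each reference and each integer $t_0\in[\tau,T-\tau]$, let $\gamma=\|G(Y(t_0))\|_{\rm op}$ and fix a corresponding unit right singular vector $v$. Let $\Phi_\pm$ be the solution operators of $x'=M_tx$ from $t_0$ to $t_0\pm\tau$, without projections. Define
$$p=\frac{(\Phi_++\Phi_-)^T\iota v}{2\cosh(\gamma\tau)}.$$
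Apply Lemma 3.5 whenever $\|p-\iota v\|\le1/10$. Since $\log(1/\sigma)\le T^{1/5}$, the probability that any application fails, or that $\|\Gamma\|_{\rm op}>4\sqrt n$, is at most
$$T\sigma^{-3k^2}e^{-r/8}+e^{-2n}\le e^{-r/10}.$$

Outside this event, suppose a path has a plateau as in the lemma with $\|G(V(t_0))\|_{\rm op}>\varepsilon/4$. Take its reference from Lemma 3.4. Then $M(V(t))=M_t+O_*(\sigma)$, and the choice of $\tau$ gives $e^{-\gamma\tau}\le2\sigma^2$.

On the plateau, both $M(V(t))$ and $M_t$ are within $1/(50\tau)$ of $M_{t_0}$ in operator norm. Their solution operators over a time span $u\le\tau$ therefore have operator norm at most $2e^{\gamma u}$. Iterating Duhamel's formula gives
$$\|\Phi_\pm-e^{\pm\tau M_{t_0}}\|_{\rm op}\le(e^{1/50}-1)e^{\gamma\tau}.$$
Since $M_{t_0}^2\iota v=\gamma^2\iota v$, it follows that $\|p-\iota v\|\le1/10$.

Let $x=V(t_0)z$ be the vector from Lemma 3.5, and put $x(t)=V(t)z$. From $x'(t)=M(V(t))x(t)+O_*(\sigma^{7/4})$ we get
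$$\|x(t)\|=O_*(\|x\|+\sigma^{7/4})\,e^{\gamma|t-t_0|}.$$
Comparing with the equation $x'=M_tx$ now yields
$$\|\Phi_\pm x-x(t_0\pm\tau)\|=O_*(\sigma\|x\|+\sigma^{7/4})\,e^{\gamma\tau}.$$
But $\|x(t_0\pm\tau)\|\le2\sqrt T$. Hence $|p^Tx|=O_*(\sigma\|x\|+\sigma^{7/4})$, which contradicts (5). ∎

### A.6 Proof of Theorem 3.7

Work on the events of Lemmas 3.3 and 3.6, and take the path that approximates $V_N$. Write $W_s$, $G_s$ and $F_s$ for $BA$, $G(V)$ and $F(V)$ at time $s$.

Put $g(s)=\langle G_s,W_s\rangle$. Convexity gives $g(s)\ge\mathcal L(W_s)-\mathcal L(0)\ge-1/4$. Since $\frac d{ds}\|V\|^2=-4g(s)+O_*(\sigma^{7/4})$, we also have $\int_0^Tg\le\sigma$.

Partition $[0,T]$ into windows of length $2\tau$. Let $a(s)$ be the average of $\|F(V)\|^2+\|V'\|^2$ over the window containing $s$. Lemma 3.3 gives $\int_0^T(\|F_s\|^2+a(s))\,ds\le2$. By averaging, some time $s$ satisfies
$$g(s)+\frac{\varepsilon T}8\big(\|F_s\|^2+a(s)\big)\le\frac\varepsilon2.$$
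At this time, $g(s)\le\varepsilon/2$ and $\|F_s\|^2+a(s)\le\theta:=6/(\varepsilon T)$.

For $t$ in the same window, put $D=V(t)-V(s)$. Then $\|D\|^2\le4\tau^2\theta$ and $|\mathcal J(V(t))-\mathcal J(V(s))|\le\tau\theta$. By Lemma A.1(1),
$$\tfrac12\|G_t-G_s\|^2\le\mathcal J(V(t))-\mathcal J(V(s))+\langle F_s,D\rangle-\langle G_s,B_DA_D\rangle\le5\tau^2\theta.$$
Since $\varepsilon\tau\ge8\log(1/\sigma)$ is large,
$$\|G_t-G_s\|^2\le\frac{60}{\varepsilon\tau^3}\le\frac1{(200\tau)^2}.$$

Lemma 3.6 applies at the midpoint of the window and gives $\|G_s\|_{\rm op}\le\varepsilon$. For every $W$, convexity now yields
$$\mathcal L(W_s)\le\mathcal L(W)+\langle G_s,W_s-W\rangle\le\mathcal L(W)+\varepsilon/2+\varepsilon\|W\|_*.$$
Finally, Lemma 3.3 gives $\mathcal L(B_NA_N)\le\mathcal L(W_s)+\sigma^2+O_*(\sigma^4)\le\mathcal L(W_s)+\varepsilon/2$. ∎

### A.7 Proof of Corollary 3.8

By Lemma A.1(2), we may also assume $s_{\min}(\Gamma)\ge2$. The quantities $1/\mu$ and $1/s_\star$ are $O_*(1)$, because $\mu n\ge1$ and $s_\star^2\ge\varepsilon$.

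We first show by induction that every step satisfies
$$\mathcal J(V_{i+1})\le\mathcal J(V_i)-\tfrac\eta2\|F(V_i)\|^2. \tag{17}$$
Step $i$ changes $V^TSV$ by $\eta^2F(V_i)^TSF(V_i)$. If (17) holds before step $i$, it follows that $\|V_i^TSV_i-\sigma^2\Gamma^T\Gamma\|\le\eta$. In particular, $A_iA_i^T\succeq\sigma^2I$. Strong convexity gives $B_iA_i=O_*(1)$. The identity
$$\|V^TV\|^2=\|V^TSV\|^2+4\|BA\|^2$$
then gives $V_i=O_*(1)$, uniformly in $i$. Thus $F$ has size and Lipschitz constant $O_*(1)$ near $V_i$. Since $\eta\le\sigma^{10}$, (17) holds at step $i$.

Now fix $i\ge N$ and drop the index. Put $W=BA$, $E=W-W^\star$ and $f=\mathcal L(W)-\mathcal L(W^\star)$. Theorem 3.7 and (17) give $f\le\mu^3s_\star^2/128$. Since $f\ge\mu\|E\|^2/2$, we have $\|E\|\le\mu s_\star/8$.

Let $P_1$ project onto the top $\operatorname{rank}(W^\star)$ left singular vectors of $W$, and let $P_2$ project onto the row space of $A$. Then $\|(I-P_1)W^\star\|\le2\|E\|$ and $\|W^\star(I-P_2)\|\le\|E\|$. Using $W(I-P_2)=0$ and $W^\star=W^\star(W^\star)^+W^\star$, we obtain
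$$\|(I-P_1)E(I-P_2)\|\le2\|E\|^2/s_\star.$$
We also have $\|G\|\le\|E\|$, as well as
$$\|GP_2\|\le\|GA^T\|/\sigma\le\|F\|/\sigma,\qquad \|P_1G\|\le(2/s_\star)\|A\|\|B^TG\|\le\|F\|/\sigma.$$
Decomposing $E=EP_2+P_1E(I-P_2)+(I-P_1)E(I-P_2)$ gives
$$f\le\langle G,E\rangle\le\frac{2\|E\|\|F\|}\sigma+\frac{2\|E\|^3}{s_\star}\le\frac{2\|E\|\|F\|}\sigma+\frac f2.$$
With $\|E\|^2\le2f/\mu$, this yields $\|F\|^2\ge\mu\sigma^2f/32$. Substituting into (17) shows that each step multiplies $f$ by at most $1-\eta\mu\sigma^2/64$. Since $f\le1/4$ at step $N$, the corollary follows. ∎
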